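\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\MSP}{\mathrm{MSP}}
\newcommand{\defeq}{\triangleq}
\newcommand{\bn}[1]{\|#1\|_{b,\infty}}

\title{A Short Analysis of Distributed Pareto Optimization via Frozen Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of agents that runs a diffusion strategy with constant step-sizes to minimize a sum of costs whose individual minimizers differ. Chen and Sayed showed that the squared distance from the fixed point of this recursion to the Pareto optimal solution is $O(\mu_{\max}^2)$, where $\mu_{\max}$ is the largest step-size, and that the steady-state mean-square error under gradient noise is $O(\mu_{\max})$. We give a short proof of both results in their original generality. The idea is to freeze all gradients at the optimum. The frozen recursion is affine and has a fixed point within $O(\mu_{\max})$ of the optimum. One use of the contraction inequality then places the true fixed point within $O(\mu_{\max})$ of that point. The argument needs no Jordan form, no limit of matrix inverses, and no splitting of the error into consensus and disagreement parts. Its bounds are explicit and do not depend on the ratios between the step-sizes.
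\end{abstract}

\section{Introduction}

Suppose that each of $N$ networked agents has its own convex cost on $\mathbb{R}^M$. These costs generally have no common minimizer, so the agents look for a \emph{Pareto optimal} vector, at which no cost can be lowered unless another is raised. Minimizing a positively weighted sum of the costs produces such a vector. After the weights are absorbed into the costs, the task is to find the minimizer $w^o$ of
\begin{equation}\label{eq:glob}
\boxed{J^{\mathrm{glob}}(w)=\sum_{l=1}^N J_l(w)}
\end{equation}

Consensus strategies \cite{nedic} and diffusion strategies \cite{cs12} approach this task by interleaving gradient steps with averaging among neighbors. With constant step-sizes they keep adapting, but they do not reach $w^o$ exactly. The main result of Chen and Sayed \cite{cs13} quantifies the error for a general family of diffusion strategies. The noise-free recursion has a unique fixed point (their Theorem~1), the noisy iterates settle within $O(\mu_{\max})$ of it in mean square (Theorem~2), and its squared bias is $O(\mu_{\max}^2)$ (Theorem~3). Every agent therefore attains a mean-square error (MSE) of $O(\mu_{\max})$. The bias theorem is the difficult part. Its proof writes the bias in terms of the inverse of a nearly singular matrix, passes to a Jordan basis, inverts blockwise, and lets the step-sizes tend to zero with fixed ratios.

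Several other arguments have appeared since. Arablouei \emph{et al.} \cite{arablouei} start from the same matrix inverse and avoid the Jordan form by identifying its rescaled limit. They take the existence of that limit for granted, and they infer the rate without an error bound. The analyses in \cite{cs15,sayed14} allow weaker convexity assumptions, and rely on a Jordan decomposition and coupled error recursions. For symmetric weights and a common step-size, Yuan, Ling and Yin \cite{yuan} bound the gradients, then the deviations from the network mean, and then the error of the mean. Vogels, Hendrikx and Jaggi \cite{vogels} bound the bias through the pseudo-inverse of the graph Laplacian, using Bregman divergences and a monotonicity argument in the step-size. The simplest complete treatment we know is that of Larsson and Michelusi \cite{larsson}. It establishes a contraction and then bounds the bias by a separate argument with mean Hessian matrices, and it too requires symmetric weights. Versini, Mangold and Dieuleveut \cite{versini} combine that bound with a decomposition into consensus and disagreement parts to expand the bias to first order.

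In this paper, we show that the contraction inequality that produces the fixed point also bounds its bias, once it is applied at the right point. That point is a fixed point of the recursion in which all gradients are frozen at $w^o$. The proof of the bias theorem then consists of one linear equation, one subtraction and one scalar inequality. It covers non-symmetric combination matrices, gradient exchange and unequal step-sizes. To keep the paper self-contained, we prove all three theorems of \cite{cs13}, under the same numbers, together with the MSE bound. We do not revisit the approximate closed-form MSE expressions of that paper.

The ingredients have precedents. The operator description, the contraction in the block maximum norm and the variance recursion are from \cite{cs13}, and Section~\ref{sec:transient} is mostly a condensed form of the arguments there. Our comparison point solves a Poisson equation, a classical device in stochastic approximation \cite{bmp}. A linear equation of the same type characterizes optimality in the analysis of EXTRA \cite{extra}. Reference points built from the gradients at the optimum were used by Mishchenko, Khaled and Richt\'arik \cite{mkr} to simplify the analysis of random reshuffling. Our contribution is the comparison argument of Section~\ref{sec:bias}, which to our knowledge has not been used for the bias of diffusion.

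\medskip
\noindent{\bf Notation}. Random quantities are set in boldface, $\col\{\cdot\}$ stacks its arguments, $\one$ is the all-ones vector, and $\preceq$ is entrywise inequality. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For a matrix $X$, we write $\|X\|_1$ and $\|X\|_\infty$ for the largest absolute column and row sums, $\rho(X)$ for the spectral radius, and $X^\dagger$ for the pseudo-inverse. For $x=\col\{x_1,\ldots,x_N\}$ with $x_k\in\mathbb{R}^M$, let
\[
\bn{x}\defeq\max_k\|x_k\|,\qquad P[x]\defeq\col\{\|x_1\|^2,\ldots,\|x_N\|^2\}.
\]

\section{Diffusion Adaptation Strategies}

In the family of strategies studied in \cite{cs13}, node $k$ has a step-size $\mu_k>0$ and updates its estimate by
\begin{align}
\bm\phi_{k,i-1}&=\sum_{l=1}^N a_{1,lk}\,\bm w_{l,i-1},\label{eq:alg1}\\
\bm\psi_{k,i}&=\bm\phi_{k,i-1}-\mu_k\sum_{l=1}^N c_{lk}\big[\nabla J_l(\bm\phi_{k,i-1})+\bm v_{l,i}(\bm\phi_{k,i-1})\big],\label{eq:alg2}\\
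\bm w_{k,i}&=\sum_{l=1}^N a_{2,lk}\,\bm\psi_{l,i},\label{eq:alg3}
\end{align}
where $\bm v_{l,i}(\cdot)$ is gradient noise. The matrices $A_1=[a_{1,lk}]$, $A_2=[a_{2,lk}]$ and $C=[c_{lk}]$ have nonnegative entries, which vanish unless $l$ is $k$ or one of its neighbors, and they satisfy
\[
A_1^T\one=\one,\qquad A_2^T\one=\one,\qquad C\one=\one.
\]
Taking $A_1=I$ gives the adapt-then-combine (ATC) strategy, and taking $A_2=I$ gives the combine-then-adapt (CTA) strategy. We drop the node index to denote stacked vectors, as in $\bm w_i=\col\{\bm w_{1,i},\ldots,\bm w_{N,i}\}$, and we take $\E\|\bm w_0\|^2$ to be finite. We also set
\[
\cA_j\defeq A_j\otimes I_M,\qquad \Omega\defeq\diag\{\mu_1,\ldots,\mu_N\},\qquad x^o\defeq\one\otimes w^o .
\]
Note that $\cA_j^Tx^o=x^o$ for $j=1,2$.

\section{Performance Analysis}

\subsection{Modeling Assumptions}

The following two assumptions are those of \cite{cs13}, and they are in force throughout.

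\begin{assumption}[Bounded Hessian]\label{as:hess}
Each $J_l$ is twice differentiable, and there are constants $0\le\lambda_{l,\min}\le\lambda_{l,\max}$ with $\lambda_{l,\min}I_M\le\nabla^2J_l(w)\le\lambda_{l,\max}I_M$ for all $w$. For every $k$, the numbers
\[
\sigma_{k,\min}\defeq\sum_{l=1}^N c_{lk}\lambda_{l,\min},\qquad
\sigma_{k,\max}\defeq\sum_{l=1}^N c_{lk}\lambda_{l,\max}
\]
are positive.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Let $\mathcal F_{i-1}$ be the $\sigma$-field generated by $\bm w_0,\ldots,\bm w_{i-1}$. There are constants $\alpha,\sigma_v^2\ge0$ such that, for all $l$ and $i$ and every $\mathcal F_{i-1}$-measurable $\bm w$,
\[
\E\{\bm v_{l,i}(\bm w)\mid\mathcal F_{i-1}\}=0,\qquad
\E\|\bm v_{l,i}(\bm w)\|^2\le\alpha\,\E\|\nabla J_l(\bm w)\|^2+\sigma_v^2 .
\]
\end{assumption}

By Assumption~\ref{as:hess}, the cost \eqref{eq:glob} is strongly convex. Hence $w^o$ exists, is unique, and satisfies $\sum_l\nabla J_l(w^o)=0$. We write $\lambda_{\max}\defeq\max_l\lambda_{l,\max}$ and $\sigma_{\min}\defeq\min_k\sigma_{k,\min}$.

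\subsection{Diffusion Adaptation Operators}

\begin{definition}[Gradient and Diffusion Operators]
Let $G_k(w)\defeq\mu_k\sum_l c_{lk}\nabla J_l(w)$. For a block vector $x$, define
\[
G(x)\defeq\col\{G_1(x_1),\ldots,G_N(x_N)\},\qquad
T_G(x)\defeq x-G(x),\qquad
T_d(x)\defeq\cA_2^T\,T_G(\cA_1^Tx).
\]
\end{definition}

Without noise, \eqref{eq:alg1}--\eqref{eq:alg3} read $w_i=T_d(w_{i-1})$. We need three elementary facts, which are verified in Appendix~\ref{app:prop}.

\begin{lemma}[Basic Properties]\label{lem:prop}
The following statements hold.
\begin{enumerate}
\item (\underline{Averaging}): For $j=1,2$, we have $P[\cA_j^Tx]\preceq A_j^TP[x]$ and $\bn{\cA_j^Tx}\le\bn{x}$.
\item (\underline{Lipschitz bounds}): The maps $\nabla J_l$, $G_k$ and $w\mapsto w-G_k(w)$ are Lipschitz with respective constants $\lambda_{\max}$, $\mu_k\sigma_{k,\max}$ and
\[
\gamma_k\defeq\max\{|1-\mu_k\sigma_{k,\min}|,\ |1-\mu_k\sigma_{k,\max}|\}.
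\]
\item (\underline{Worst node}): If real numbers satisfy $r\le\max_k\{d_kr+q_k\}$ with all $d_k<1$, then $r\le\max_k\{q_k/(1-d_k)\}$.
\end{enumerate}
\end{lemma}

\subsection{Transient Analysis}\label{sec:transient}

Banach's theorem states that a map of a nonempty complete metric space into itself with Lipschitz constant below one has exactly one fixed point, and that its iterates converge to this point.

\begin{theorem}[Fixed Point]\label{thm:fixed}
If
\begin{equation}\label{eq:step1}
0<\mu_k<2/\sigma_{k,\max},\qquad k=1,\ldots,N,
\end{equation}
then $T_d$ has a unique fixed point $w_\infty$, and the noise-free recursion converges to it.
\end{theorem}

\begin{proof}
Properties 1 and 2 give $\bn{T_d(x)-T_d(y)}\le(\max_k\gamma_k)\bn{x-y}$. Under \eqref{eq:step1} every $\gamma_k$ is below one, so Banach's theorem applies.
\end{proof}

We assume \eqref{eq:step1} from now on, and write $\phi_\infty\defeq\cA_1^Tw_\infty$ and $\psi_\infty\defeq T_G(\phi_\infty)$. The \emph{bias} and the \emph{mean-square perturbation} are
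\[
\tilde w_\infty\defeq x^o-w_\infty,\qquad \MSP_i\defeq\E P[\bm w_i-w_\infty].
\]
The effect of the noise is described by the quantities
\begin{align*}
\nu&\defeq4\alpha\lambda_{\max}^2\|C\|_1^2, &
\bar\sigma_v^2&\defeq\sigma_v^2+2\alpha\max_l\|\nabla J_l(w^o)\|^2,\\
\gamma_{d,k}&\defeq\gamma_k^2+\nu\mu_k^2, &
b_v&\defeq4\alpha\lambda_{\max}^2A_1^TP[\tilde w_\infty]+\bar\sigma_v^2\one,
\end{align*}
and by the nonnegative matrix $F\defeq A_2^T\diag\{\gamma_{d,1},\ldots,\gamma_{d,N}\}A_1^T$.

\begin{theorem}[Mean-Square Stability and Bounds]\label{thm:ms}
Suppose that $\rho(F)<1$, and let $m\defeq\|C\|_1^2(I-F)^{-1}A_2^T\Omega^2b_v$. Then
\begin{equation}\label{eq:msp}
\MSP_i\preceq F^i(\MSP_0-m)+m\quad(i\ge0),\qquad \limsup_{i\to\infty}\MSP_i\preceq m .
\end{equation}
The condition $\rho(F)<1$ holds whenever, for all $k$,
\begin{equation}\label{eq:step2}
0<\mu_k<\min\Big\{\frac{\sigma_{k,\max}}{\sigma_{k,\max}^2+\nu},\ \frac{\sigma_{k,\min}}{\sigma_{k,\min}^2+\nu}\Big\},
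\end{equation}
and in that case
\begin{equation}\label{eq:mbound}
\|m\|_\infty\le\|C\|_1^2\|b_v\|_\infty\max_k\frac{\mu_k^2}{1-\gamma_{d,k}}
\le\frac{\|C\|_1^2\|b_v\|_\infty}{\sigma_{\min}}\,\mu_{\max}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\bm\delta_k\defeq\bm\phi_{k,i-1}-\phi_{k,\infty}$. Property 2 and the inequality $(a+b+c)^2\le2a^2+4b^2+4c^2$ give
\[
\|\nabla J_l(\bm\phi_{k,i-1})\|^2\le2\|\nabla J_l(w^o)\|^2+4\lambda_{\max}^2\|\phi_{k,\infty}-w^o\|^2+4\lambda_{\max}^2\|\bm\delta_k\|^2 .
\]
By Assumption~\ref{as:noise} and Property 1, it follows that $\E\|\bm v_{l,i}(\bm\phi_{k,i-1})\|^2\le4\alpha\lambda_{\max}^2\E\|\bm\delta_k\|^2+b_{v,k}$ for every $l$. Since $\sum_lc_{lk}\le\|C\|_1$, Jensen's inequality bounds the second moment of the total noise term in \eqref{eq:alg2} by $\mu_k^2\|C\|_1^2$ times this quantity. That term has zero mean given $\mathcal F_{i-1}$, while the rest of \eqref{eq:alg2} is $\mathcal F_{i-1}$-measurable. The cross term therefore vanishes (second moments are finite by induction on $i$), and Property 2 yields
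\[
\E\|\bm\psi_{k,i}-\psi_{k,\infty}\|^2\le\gamma_{d,k}\,\E\|\bm\delta_k\|^2+\|C\|_1^2\mu_k^2b_{v,k}.
\]
Applying Property 1 to the two combination steps, we obtain
\[
\MSP_i\preceq F\,\MSP_{i-1}+\|C\|_1^2A_2^T\Omega^2b_v .
\]
The vector $m$ satisfies $m=Fm+\|C\|_1^2A_2^T\Omega^2b_v$. Hence $\MSP_i-m\preceq F(\MSP_{i-1}-m)$, and \eqref{eq:msp} follows because $F$ is nonnegative and $F^i\to0$.

Under \eqref{eq:step2}, both values $s\in\{\sigma_{k,\min},\sigma_{k,\max}\}$ satisfy $(1-\mu_ks)^2+\nu\mu_k^2\le1-\mu_ks$. Thus $\gamma_{d,k}\le1-\mu_k\sigma_{k,\min}$, and $\rho(F)\le\|F\|_\infty<1$. The equation for $m$ gives
\[
\|m\|_\infty\le\max_k\big\{\gamma_{d,k}\|m\|_\infty+\|C\|_1^2\mu_k^2\|b_v\|_\infty\big\},
\]
and Property 3 gives \eqref{eq:mbound}.
\end{proof}

\subsection{Bias Analysis}\label{sec:bias}

We now come to the main theorem. The operator $T_d$ moves $x^o$ by an amount of the order of the step-size, and its contraction factor falls short of one by the same order. Comparing $w_\infty$ with $x^o$ therefore shows only that the bias is bounded. We compare $w_\infty$ instead with a nearby point that $T_d$ moves by a second-order amount. Let
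\[
B\defeq A_2^TA_1^T,\qquad D\defeq(I-B)^\dagger A_2^T,\qquad
g_{\max}\defeq\max_k\Big\|\sum_{l=1}^Nc_{lk}\nabla J_l(w^o)\Big\| .
\]
None of these quantities depends on the step-sizes.

\begin{theorem}[Bias]\label{thm:bias}
Suppose that one is a simple eigenvalue of $B$, as it is when $B$ is regular, and let $\theta^T$ be a corresponding left eigenvector. Suppose also that, for some scalar $c_0$,
\begin{equation}\label{eq:balance}
\theta^TA_2^T\Omega C^T=c_0\one^T .
\end{equation}
Then, for step-sizes satisfying \eqref{eq:step1},
\begin{equation}\label{eq:bias}
\boxed{\bn{\tilde w_\infty}\le K\mu_{\max}}\qquad\text{where}\quad
K\defeq(1+\kappa)\|D\|_\infty\,g_{\max},\quad
\kappa\defeq\max_k\frac{\mu_k\sigma_{k,\max}}{1-\gamma_k}.
\end{equation}
If $\mu_k\le1/\sigma_{k,\max}$ for all $k$, then $\kappa=\max_k\{\sigma_{k,\max}/\sigma_{k,\min}\}$. In that range $K$ is independent of the step-sizes, and $\|\tilde w_\infty\|^2\le NK^2\mu_{\max}^2=O(\mu_{\max}^2)$.
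\end{theorem}

\begin{proof}
The matrix $I-B$ has rank $N-1$, so its range is the hyperplane $\{y:\theta^Ty=0\}$. By \eqref{eq:balance},
\[
(\theta^T\otimes I_M)\,\cA_2^TG(x^o)=c_0\sum_{l=1}^N\nabla J_l(w^o)=0 .
\]
Hence $\cA_2^TG(x^o)$ lies in the range of $(I-B)\otimes I_M$, and $u\defeq(D\otimes I_M)G(x^o)$ satisfies
\begin{equation}\label{eq:poisson}
(I-\cA_2^T\cA_1^T)\,u=\cA_2^TG(x^o),\qquad \bn{u}\le\|D\|_\infty\,g_{\max}\,\mu_{\max}.
\end{equation}
Put $\hat w\defeq x^o-u$ and $\hat\phi\defeq\cA_1^T\hat w$. Equation \eqref{eq:poisson} says that $\hat w=\cA_2^T[\hat\phi-G(x^o)]$, so $\hat w$ is a fixed point of the recursion with gradients frozen at $w^o$. Subtracting this from $w_\infty=\cA_2^TT_G(\phi_\infty)$ gives
\begin{equation}\label{eq:key}
w_\infty-\hat w=\cA_2^T\Big\{\big[T_G(\phi_\infty)-T_G(\hat\phi)\big]+\big[G(x^o)-G(\hat\phi)\big]\Big\}.
\end{equation}
Let $r\defeq\bn{w_\infty-\hat w}$. By Property 1, $\bn{\phi_\infty-\hat\phi}\le r$ and $\bn{x^o-\hat\phi}\le\bn{u}$. Applying Properties 1 and 2 to \eqref{eq:key}, we get
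\begin{equation}\label{eq:scalar}
r\le\max_k\big\{\gamma_k\,r+\mu_k\sigma_{k,\max}\bn{u}\big\}.
\end{equation}
Thus $r\le\kappa\bn{u}$ by Property 3, and $\bn{\tilde w_\infty}\le\bn{u}+r\le K\mu_{\max}$. The last assertion holds because $1-\gamma_k=\mu_k\sigma_{k,\min}$ when $\mu_k\le1/\sigma_{k,\max}$.
\end{proof}

For small step-sizes, the contraction margin and the forcing term at node $k$ in \eqref{eq:scalar} both carry the factor $\mu_k$. It cancels node by node, which is why the ratios between the step-sizes play no role. The proof in \cite{cs13} also asserts that $\|\tilde w_\infty\|/\mu_{\max}$ converges when these ratios are held fixed. We do not need this fact, but Appendix~\ref{app:limit} deduces it from Theorem~\ref{thm:bias} and identifies the limit.

\subsection{Steady-State Performance}

Combining the last two theorems bounds the distance from every agent to the Pareto optimal solution.

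\begin{corollary}[Mean-Square Error]
Under the hypotheses of Theorem~\ref{thm:bias} and condition \eqref{eq:step2},
\begin{equation}\label{eq:mse}
\boxed{\limsup_{i\to\infty}\,\max_k\E\|w^o-\bm w_{k,i}\|^2\le
2K^2\mu_{\max}^2+\frac{2\|C\|_1^2}{\sigma_{\min}}\big(\bar\sigma_v^2+4\alpha\lambda_{\max}^2K^2\mu_{\max}^2\big)\mu_{\max}}
\end{equation}
with $K$ independent of the step-sizes. The right-hand side is $O(\mu_{\max}^2)+O(\mu_{\max})$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:step2} implies $\mu_k<1/\sigma_{k,\max}$, so $K$ is constant. We have
\[
\E\|w^o-\bm w_{k,i}\|^2\le2\bn{\tilde w_\infty}^2+2\|\MSP_i\|_\infty,\qquad
\|b_v\|_\infty\le\bar\sigma_v^2+4\alpha\lambda_{\max}^2\bn{\tilde w_\infty}^2 .
\]
Substituting \eqref{eq:msp}, \eqref{eq:mbound} and \eqref{eq:bias} gives \eqref{eq:mse}.
\end{proof}

The corresponding noise term in \cite{cs13} grows with the ratio $\mu_{\max}/\min_k\mu_k$, which is absent from \eqref{eq:mse}.

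\section{Application to Doubly Stochastic Networks}

The same argument recovers the explicit bound known for symmetric networks. Let $A_1$ and $A_2$ be doubly stochastic, with one a simple eigenvalue of $B$, and let $C=I$. Let all nodes use the same step-size $\mu\le1/\lambda_{\max}$. Then $\theta=\one$ satisfies \eqref{eq:balance}, and $\gamma_k\le1-\mu\lambda_{\min}$, where $\lambda_{\min}\defeq\min_l\lambda_{l,\min}>0$.

Summing the entries of the first inequality in Property 1 now gives $\|\cA_j^Tx\|\le\|x\|$. We may therefore take Euclidean norms in \eqref{eq:key}:
\[
\|w_\infty-\hat w\|\le(1-\mu\lambda_{\min})\|w_\infty-\hat w\|+\mu\lambda_{\max}\|u\| .
\]
With $g^o\defeq\col\{\nabla J_1(w^o),\ldots,\nabla J_N(w^o)\}$ we have $u=\mu(D\otimes I_M)g^o$, and so
\begin{equation}\label{eq:euclid}
\|\tilde w_\infty\|\le\mu\Big(1+\frac{\lambda_{\max}}{\lambda_{\min}}\Big)\big\|(D\otimes I_M)\,g^o\big\| .
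\end{equation}
For ATC with a symmetric matrix $A_2=A$, the right-hand side is at most $\mu(\lambda_{\max}/\lambda_{\min})\Lambda\|g^o\|$, where $\Lambda\defeq2\|(I-A)^\dagger A\|$. This is the bound of \cite{larsson}, in the form recorded in \cite[Sec.~3]{versini}. It is stated there under the further restriction $\mu<1/(\Lambda\lambda_{\max})$, which becomes severe on poorly connected graphs. Inequality \eqref{eq:euclid} requires neither this restriction nor symmetry.

\section{Conclusion}

We proved the bias and MSE bounds for diffusion-based Pareto optimization by comparing the recursion with a copy of itself whose gradients are frozen at the optimum. Connectivity enters only through the solvability of one linear equation, and the rest follows from the contraction of the local gradient steps. The argument uses $\sigma_{k,\min}>0$ at every node, as assumed in \cite{cs13}. It does not address the weaker convexity conditions of \cite{cs15,sayed14}.

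\appendices

\section{Properties of the Operators}\label{app:prop}

\noindent(\underline{Property 1}) The $k$th block of $\cA_j^Tx$ is the convex combination $\sum_la_{j,lk}x_l$. By convexity, its squared norm is at most $\sum_la_{j,lk}\|x_l\|^2$, which is at most $\bn{x}^2$.

\smallskip
\noindent(\underline{Property 2}) The Jacobian of $\nabla J_l$ has norm at most $\lambda_{\max}$. The Jacobian of $G_k$ is the symmetric matrix $S=\mu_k\sum_lc_{lk}\nabla^2J_l(w)$, whose eigenvalues lie in $[\mu_k\sigma_{k,\min},\mu_k\sigma_{k,\max}]$. Hence $\|S\|\le\mu_k\sigma_{k,\max}$ and $\|I-S\|\le\gamma_k$. By the mean value inequality, a uniform bound on the norm of the Jacobian is a Lipschitz constant.

\smallskip
\noindent(\underline{Property 3}) An index $k$ attaining the maximum satisfies $(1-d_k)r\le q_k$.

\section{Limit of the Bias at Small Step-Sizes}\label{app:limit}

Assume the hypotheses of Theorem~\ref{thm:bias}, and let $\mu_k=\beta_k\mu$ with fixed $\beta_k>0$ and $\mu=\mu_{\max}\to0$. The stochastic matrix $B$ has a stationary probability vector, and we may take $\theta$ to be that vector because the eigenvalue one is simple. Then $A_2\theta$ is also a probability vector, so the weights $z_k\defeq\beta_k[A_2\theta]_k$ are nonnegative and not all zero. The matrices $H_k\defeq\sum_lc_{lk}\nabla^2J_l(w^o)$ are positive definite, and $\bar u\defeq u/\mu$ does not depend on $\mu$. We claim that
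\begin{equation}\label{eq:limit}
\lim_{\mu\to0}\frac{\tilde w_\infty}{\mu}=\bar u-\one\otimes h,\qquad
h\defeq\Big(\sum_{k=1}^Nz_kH_k\Big)^{-1}\sum_{k=1}^Nz_kH_k[\cA_1^T\bar u]_k ,
\end{equation}
where $[\cdot]_k$ selects the $k$th block. For ATC with symmetric weights and a common step-size, this is the first-order term found in \cite{versini}.

The fixed-point equation can be written as $(I-\cA_2^T\cA_1^T)\tilde w_\infty=\cA_2^TG(\phi_\infty)$. Let $y\defeq\tilde w_\infty/\mu$ and subtract \eqref{eq:poisson} to get
\begin{equation}\label{eq:diff}
\mu\,(I-\cA_2^T\cA_1^T)(y-\bar u)=\cA_2^T\big[G(\phi_\infty)-G(x^o)\big].
\end{equation}
By Theorem~\ref{thm:bias}, $y$ stays bounded as $\mu\to0$. Since $\phi_\infty=x^o-\mu\cA_1^Ty$ and the gradients are differentiable at $w^o$, the $k$th block of the bracket equals $-\mu^2\beta_kH_k[\cA_1^Ty]_k+o(\mu^2)$.

Let $y^\star$ be any limit point of $y$. Dividing \eqref{eq:diff} by $\mu$ shows that $(I-\cA_2^T\cA_1^T)(y^\star-\bar u)=0$, so $y^\star=\bar u-\one\otimes h'$ for some $h'\in\mathbb{R}^M$. Multiplying \eqref{eq:diff} by $\mu^{-2}(\theta^T\otimes I_M)$ annihilates its left-hand side and gives $\sum_kz_kH_k[\cA_1^Ty^\star]_k=0$ in the limit. This forces $h'=h$. The bounded family $y$ thus has a single limit point, which proves \eqref{eq:limit}.

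\end{document}
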